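\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\wsgd}{\widehat w^{\mathrm{SGD}}}
\newcommand{\prog}{\mathrm{prog}}

\title{SGD and Sample-Dependent Regularization:\\ No Variational Principle Is Cheaper than the Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic Gradient Descent (SGD) learns Lipschitz losses at the rate $1/\sqrt n$ whenever the population loss is convex. Kale, Sekhari and Sridharan (2021) showed that no sample-independent regularizer does the same. Accounts of SGD based on flatness, gradient noise or posterior sampling lie outside their theorem. An unrestricted sample-dependent regularizer can imitate any algorithm, so the question is how much of the sample a successful one has to examine. We answer it in terms of the number $q$ of locations at which an objective inspects the training losses in order to score one model. At each location it sees all $n$ losses on a small ball.
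\begin{enumerate}
\item The best excess risk attainable by exactly minimizing such an objective, or by sampling from its Gibbs distribution, is $\Theta(1/\sqrt{\min\{q,n\}})$. This is the rate of $q$ steps of SGD. In particular, every objective built from the per-sample losses and their derivatives at the model fails to learn in dimension $O(n\log n)$.
\item If the balls have radius $\rho$, excess risk $\eps$ requires $\widetilde\Theta(\min\{\eps^{-2},\rho^{-2/3}\})$ locations.
\item Both lower bounds come from a theorem that turns any robust zero-chain, the standard source of oracle lower bounds, into a statistical lower bound for global minimization and sampling. It also gives tight rates for smooth and for $\alpha$-linearizable population losses.
\end{enumerate}
\end{abstract}

\section{Introduction}\label{sec:intro}
A learner receives $S=(z_1,\dots,z_n)\sim\cD^n$ and seeks an approximate minimizer of
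\[
F(w)=\E_{z\sim\cD}[f(w;z)],\qquad w\in\R^d .
\]
We write $F^*=\min F$, and $F_S=\frac1n\sum_i f(\cdot\,;z_i)$ for the empirical loss.

\paragraph{Stochastic Convex Optimization (SCO).} Following \citet{kss}, we use this name for problems that satisfy
\begin{equation}\label{eq:ass1}
\textbf{Assumption I: } F \text{ is convex.}
\end{equation}
The individual losses may be non-convex. The classical analysis of SGD still applies and gives a rate of $1/\sqrt n$ in every dimension. This makes the setting a useful test for any general explanation of why SGD works.

\paragraph{Implicit Regularization.} One proposed explanation is that SGD behaves like a minimizer of $F_S+R$ for some regularizer $R$. \citet{kss} proved that for every $R$ fixed before the sample is drawn, this minimizer has constant excess risk on some SCO problem.

Many of the regularizers attributed to SGD do depend on the sample. They include the norm of the empirical gradient \citep{barrett}, the norms of mini-batch gradients \citep{smith}, and measures of sharpness such as the trace of the empirical Hessian \citep{blanc,damian,li}. A related view is that SGD behaves like a draw from a posterior distribution \citep{mandt,mingard}. Each of these proposals suggests a \emph{variational principle}: every model receives a score, and models with low scores are expected to generalize.

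\paragraph{How Much Sample Dependence Is Needed?} \citet{kss} observed that some restriction is unavoidable, since a regularizer could run SGD and penalize the distance to its output. They handled one restricted family, a fixed regularizer with a sample-dependent multiplier. The proposals above all fall between this family and the trivial regularizer that runs SGD.

We order this range by a single parameter, the number of places at which the losses must be examined to score one model. Sharpness and gradient penalties examine one place. The trivial regularizer examines $n$. \emph{We show that the trivial regularizer is optimal up to a constant factor.}

\subsection{Our Contributions}
\begin{enumerate}[leftmargin=6mm]
\item \textbf{The Optimal Rate of Variational Principles.} In Section~\ref{sec:main}, we show that objectives that examine $q$ places have optimal excess risk $\Theta(1/\sqrt{\min\{q,n\}})$. The lower bound allows unlimited computation, auxiliary variables, arbitrary priors and exponentially many hyperparameter settings. For constant $q$, it holds in dimension $O(n\log n)$ and for losses with bounded derivatives of every order.
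\item \textbf{Descriptions of SGD and Risk Bounds.} For every objective with $q\le n/10^6$, there is a problem on which a distant and worse model scores at least as well as the output of SGD. It follows that every uniform risk bound of this form is loose by $\Omega(1/\sqrt q)$ at that output.
\item \textbf{Small vs Large Neighborhoods.} In Section~\ref{sec:radius}, we determine up to logarithmic factors how the radius of the examined neighborhoods trades against their number.
\item \textbf{Other Classes of Population Losses.} Our construction applies to every robust zero-chain. In Section~\ref{sec:other}, we obtain the tight rates $1/q^2+1/\sqrt n$ for smooth convex $F$ and $\min\{1,\alpha/\sqrt q\}$ for $\alpha$-linearizable $F$, for all $q\le n$.
\end{enumerate}

\subsection{Preliminaries}
Norms are Euclidean unless marked otherwise, and $\B(x,\rho)$ is the closed ball of radius $\rho$ around $x$. All our problems satisfy
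\begin{equation}\label{eq:ass2}
\textbf{Assumption II: }
\begin{cases}
f(\cdot\,;z)\text{ is differentiable and $1$-Lipschitz, and } f(0;z)=0,\\
F\text{ has a minimizer $w^*$ with }\|w^*\|\le1 .
\end{cases}
\end{equation}
This implies the bounded-variance assumption of \citet{kss}, so our lower bounds hold in their setting.

\paragraph{Stochastic Gradient Descent (SGD).} For $j\le n$, the $j$-step algorithm sets $w_1=0$ and $w_{i+1}=w_i-\nabla f(w_i;z_i)/\sqrt j$. Its output is $\wsgd_j=\frac1j\sum_{i\le j}w_i$. Under Assumptions I and II it satisfies \citep{ny}
\begin{equation}\label{eq:sgd}
\E[F(\wsgd_j)]-F^*\le 1/\sqrt j .
\end{equation}

\paragraph{Variational Learners.} A \emph{probe} with center $x\in\R^d$ and radius $\rho>0$ returns the restrictions of all $n$ functions $f(\cdot\,;z_1),\dots,f(\cdot\,;z_n)$ to $\B(x,\rho)$.

\begin{definition}[Objective]
Let $\Omega$ be any set of candidates. A \emph{$(q,\rho)$-objective} assigns to each $\omega\in\Omega$ a score $\Phi_S(\omega)$ in a fixed totally ordered set, using at most $q$ probes of radius $\rho$. Each center is a function of $\omega$ and the earlier answers. The score is a function of $\omega$ and all the answers. These functions are arbitrary and may depend on $n$ and $f$, but they have no other access to $S$.
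\end{definition}

\begin{definition}[Variational learner]
A \emph{$(q,\rho)$-learner} consists of a $(q,\rho)$-objective and a map $w:\Omega\to\R^d$. It outputs $\wh w=w(\wh\omega)$, where $\wh\omega$ is selected in one of two ways.
\begin{enumerate}[label=(\roman*)]
\item \emph{Minimization:} $\wh\omega$ is the first minimizer of $\Phi_S$ in a fixed total order on $\Omega$.
\item \emph{Sampling:} the scores lie in $(-\infty,\infty]$, and $\wh\omega$ has law proportional to $e^{-\Phi_S}\,d\mu$ for a fixed measure $\mu$.
\end{enumerate}
We assume that the rule is well defined. In (i) the first minimizer exists. In (ii) all maps are measurable in $\omega$, and the normalizer is positive and finite. The learner may itself be drawn at random, independently of $S$.
\end{definition}

The budget $q$ applies to each candidate separately. The search over $\Omega$ is free, so the learner as a whole may read every loss at every point. The definition includes the following methods.
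\begin{itemize}[leftmargin=6mm]
\item With $q=1$: Regularized Empirical Risk Minimization (RERM) with any fixed regularizer, and any objective formed from $w$ and the per-sample values and derivatives of all orders at $w$. This covers gradient and Hessian penalties, variance penalties \citep{duchi} and median-of-means risks. It also covers Gibbs posteriors for these objectives under any prior.
\item With $q=1$: the worst or average loss on $\B(w,\rho)$, as in the objective of \citet{foret}. Lexicographic scores give rules such as ``the flattest empirical minimizer.''
\item With $q=j+1$: any of these scores, evaluated after $j$ gradient steps of any length from $w$.
\item With $q=j$: a sequence of $j$ exact proximal steps on arbitrary mini-batches. The candidate is $(w_1,\dots,w_j)$. Its score is $(\Phi^1,w_1,\dots,\Phi^j,w_j)$ in lexicographic order, where $\Phi^i$ is the value at $w_i$ of the $i$th proximal objective.
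\end{itemize}
A sequential algorithm $\mathcal A$ that makes $q$ probes in total is also a $(q,\rho)$-learner, with $\Phi_S(w)=\|w-\mathcal A(S)\|$. We study the dimension-free minimax risk
\[
\cR(n,q,\rho)=\sup_{d,\,f}\ \inf_{(q,\rho)\text{-learners}}\ \sup_{\cD}\ \big(\E[F(\wh w)]-F^*\big),
\]
where $\cD$ ranges over the distributions for which Assumptions I and II hold.

\section{Related Work}
The closest result is Theorem~2 of \citet{kss}. It treats objectives $F_S(w)+R(w)$, which use one probe and keep only the average value at its center. Their proof is in dimension about $2^n$, and they indicate how to reduce this to $O(n)$. Their Corollary~1 allows an arbitrary real multiplier in front of $R$, whereas our hyperparameters range over an exponentially large finite set. \citet{dauber} show that several classes of regularizers, some of them distribution-dependent, do not explain SGD on convex losses. \citet{vardi} prove a result in the same spirit for a ReLU neuron. The regularizers in these impossibility results do not see the sample.

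Particular sample-dependent criteria are known to fail. \citet{wen} exhibit flattest interpolating networks that generalize poorly. \citet{schliserman} show that flat empirical minimizers, and two sharpness-aware algorithms, can have constant risk on smooth convex losses. \citet{nagarajan} and \citet{gastpar} establish limits on uniform convergence and on generalization measures. To our knowledge, no earlier result applies to all locally computed objectives or identifies how much sample dependence is needed to match SGD.

When every loss is convex, unregularized minimization can fail \citep{sss,feldman,burla}, and full-batch first-order methods need more iterations than SGD \citep{amir}. In that setting, however, $\ell_2$-regularized ERM is optimal \citep{sss}. One probe then suffices, so non-convexity of the individual losses is necessary for our results.

Our proof borrows several ideas. Providing so many directions that some look good on every sample goes back to \citet{sss}, and packing them in low dimension to \citet{feldman}. The population losses are variants of the chains of \citet{nem94} and \citet{nesterov}, in the robust form developed by \citet{ws} and \citet{cdhs}. The latter also use a soft projection to handle an unbounded domain. Those oracle lower bounds concern algorithms with few queries in total, and say nothing about an exact global minimizer. The exponent $2/3$ for sequential access to balls is due to \citet{ball}. Finally, a minimizing learner is a decision list in the sense of \citet{rivest}, and our Lemma~\ref{lem:dom} is a form of the regularity property of random choice \citep{block}. The new ingredient is a noise model in which every link of a chain has many statistically identical imitations.

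\section{Sample-Dependent Regularization, Posterior Sampling and SGD}\label{sec:main}
Let $\rho_q=q^{-3/2}/5000$. Throughout, $C$ denotes a sufficiently large absolute constant. We have not optimized numerical constants.

\begin{theorem}\label{thm:main}
Let $n,q\ge1$ and $k\ge0$ be integers, let $\delta\in(0,1)$, and let $d\ge Cq^5(k+n\log(2nq/\delta))$. There are a loss $f$ on $\R^d$ and a finite family of distributions, each satisfying Assumptions I and II, with the following property. For any list of $2^k$ many $(q,\rho_q)$-learners, there is a distribution in the family under which, with probability at least $1-\delta$, all of their outputs satisfy
\[
F(\wh w)-F^*\ \ge\ \frac1{500\sqrt q}.
\]
The losses are $C^\infty$, and for $j\ge1$ their $j$th derivatives are bounded in terms of $j$ and $q$ only.
\end{theorem}

All $2^k$ learners fail simultaneously. The bound therefore survives any way of selecting among them, even with knowledge of $\cD$. Equivalently, the learner may receive $k$ bits of arbitrary information, and taking $k=n$ does not change the order of $d$. For constant $q$, the dimension is optimal up to the logarithm, because ERM on the unit ball has excess risk $O(\sqrt{d/n})$ by the usual chaining bound.

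For the converse, put $j=\min\{q,n\}$. The objective $F_S(w)+2\|w-\wsgd_j\|$ needs $j$ probes, and its unique minimizer is $\wsgd_j$. This matches the lower bound.

\begin{corollary}\label{cor:rate}
For all $n,q\ge1$ and $0<\rho\le\rho_q$, we have $\cR(n,q,\rho)=\Theta\big(1/\sqrt{\min\{q,n\}}\big)$.
\end{corollary}

The upper bound uses a single gradient of a single loss per step. Seeing all $n$ losses on a ball at every probe, and then optimizing globally, improves the rate by at most a constant.

\paragraph{Implicit Regularization.} One might hope that an objective explains SGD in a weaker sense, namely that every model scoring as well as SGD is about as good, or is close to it. Both statements fail. The next result needs no tie-breaking rule, and does not assume that a minimizer exists.

\begin{corollary}\label{cor:sgd}
Let $q\le n/10^6$, and take the loss and family of Theorem~\ref{thm:main}. For every $(q,\rho_q)$-objective on $\Omega=\R^d$, there is a distribution in the family under which the following holds with probability at least $1-3\delta$. We have $F_S(\wsgd_n)=F(\wsgd_n)$, and there is a point $w$ with
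\[
\Phi_S(w)\le\Phi_S(\wsgd_n),\qquad F(w)\ge F(\wsgd_n)+\frac1{1000\sqrt q},\qquad \|w-\wsgd_n\|\ge\frac1{15}.
\]
\end{corollary}

In particular, suppose $\Phi_S$ is a uniform risk bound: under every distribution in the family, $F\le\Phi_S$ holds everywhere with probability $1-\delta$. Under the distribution from the corollary, $\Phi_S$ then overestimates the risk of SGD by at least $1/(1000\sqrt q)$ with probability $1-4\delta$. This happens although the training and test losses of SGD are equal.

\subsection{From Zero-Chains to Statistical Lower Bounds}
Theorem~\ref{thm:main} is a case of a general statement. For $y\in\R^T$, let $\prog_\gamma(y)$ be the largest $t$ with $|y_t|>\gamma$, or $0$ if there is none.

\begin{definition}[Robust zero-chain]
Let $\gamma\in(0,1]$. A \emph{$\gamma$-chain} is a $1$-Lipschitz $C^\infty$ function $h:\R^T\to\R$, with a minimizer $y^*$ of norm at most $1/4$, such that
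\[
h(y)=h(y_1,\dots,y_{s+1},0,\dots,0)\qquad\text{whenever } s=\prog_\gamma(y)<T .
\]
\end{definition}

We call a function \emph{$1$-smooth} if its gradient is $1$-Lipschitz. As in \citet{kss}, $F$ is \emph{$\alpha$-linearizable} if $F(w)-F(w^*)\le\alpha\ip{\nabla F(w),w-w^*}$ for all $w$. Here $w^*$ is the minimizer in Assumption II. For a chain, the reference point is $y^*$.

\begin{theorem}\label{thm:lift}
Let $h$ be a $\gamma$-chain on $\R^T$. Let $n\ge1$, $k\ge0$, $\delta\in(0,1)$ and
\[
d\ge CT^2\gamma^{-2}\Big(k+n\log\frac{2nT}{\gamma\delta}\Big).
\]
There are a $C^\infty$ loss $f$ on $\R^d$ with a finite instance space, finitely many distributions $\cD_\pi$ with population losses $F_\pi$, and $1$-Lipschitz maps $A_\pi:\R^d\to\R^T$ such that:
\begin{enumerate}[label=(\alph*)]
\item Assumption II holds, and $F_\pi(w)-F_\pi^*\ge\frac1{20}\big(h(A_\pi(w))-h(y^*)\big)$ for all $w$. Each of the following properties passes from $h$ to $F_\pi$: convexity, $1$-smoothness, and $\alpha$-linearizability for $\alpha\ge1$.
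\item For each fixed $w$, with probability at least $1-\delta/n$ over $z\sim\cD_\pi$, the functions $f(\cdot\,;z)$ and $F_\pi$ coincide near $w$. For $j\ge1$, the $j$th derivatives of the losses are bounded in terms of $j,h,T,\gamma$ only.
\item Fix any $q$ and any list of $2^k$ many $(q,\gamma/24)$-learners. Draw $\pi$ uniformly and $S\sim\cD_\pi^n$. With probability at least $1-\delta$, for each of their outputs $\wh w$, at most $q$ coordinates of $A_\pi(\wh w)$ exceed $\gamma$ in absolute value.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}, and we outline it here. Assign nearly orthogonal directions to the nodes of a very wide tree of depth $T$. Each internal node $u$ has a hidden pointer $\pi(u)$ to one of its children. The population loss is $h$ applied to the $T$ directions on the \emph{true path}, which follows the pointers from the root.

Each sample also opens a small random fraction of the other edges, and imitates the chain along the resulting false paths. A fixed point is unlikely to be affected, so SGD follows the true path. The tree is so wide, however, that each node has many children that are open in all $n$ samples. Given the open edges, the pointer is uniform among these children.

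We build the losses so that, given the open edges, $\pi(u)$ affects them only in a region $Q_u$. This region consists of points that have advanced to $u$ and no further. The regions of the nodes on the true path are well separated, so a probe meets at most one of them.

Now vary $\pi(u)$ over the children that are open in every sample. Candidates whose probes avoid $Q_u$ keep their scores. Whenever one of them wins, it is therefore the same candidate, and it can be correlated with only a few of those children. Hence the winner is unlikely to be correlated with $\pi(u)$ unless it spends a probe on $Q_u$. With $q$ probes, it gets at most $q$ links of the chain right.

\section{Small-radius vs Large-radius Probes}\label{sec:radius}
Some limit on the radius is necessary, since projected SGD can be run inside one probe of radius $1$. The threshold $\rho\asymp q^{-3/2}$ turns out to be the right one. Let $q^*(\eps,\rho)$ be the least $q\ge1$ such that $\cR(n,q,\rho)\le\eps$ for some $n$.

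\begin{theorem}\label{thm:radius}
For all $\eps,\rho\in(0,1)$,
\[
\frac1C\min\big\{\eps^{-2},\rho^{-2/3}\big\}\ \le\ q^*(\eps,\rho)\ \le\ C\min\big\{\eps^{-2},\ \rho^{-2/3}\log^2(2/\eps)\big\}.
\]
The upper bound is attained with $n=\mathrm{poly}(1/\eps)$.
\end{theorem}

The lower bound follows from Theorem~\ref{thm:main}. For the upper bound, we run the accelerated method of \citet{inside} and solve each of its subproblems by SGD inside one probe. Details are in Appendix~\ref{app:radius}.

\section{Smooth and $\alpha$-Linearizable Functions}\label{sec:other}
Other choices of chain in Theorem~\ref{thm:lift} give the optimal rates for other classes.

\begin{theorem}\label{thm:other}
Let $1\le q\le n$ and $0<\rho\le\rho_q$. Under Assumption II, the dimension-free minimax risk of $(q,\rho)$-learners is
\begin{enumerate}[label=(\alph*)]
\item $\Theta(1/q^2+1/\sqrt n)$ when $F$ is convex and $1$-smooth;
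\item $\Theta(\min\{1,\alpha/\sqrt q\})$ when $F$ is $\alpha$-linearizable, for every $\alpha\ge1$.
\end{enumerate}
\end{theorem}

In both cases, a stochastic gradient method with $q$ steps attains the rate. In (a), the unit bound on smoothness concerns the population loss only. The proof is in Appendix~\ref{app:other}.

Our results are compatible with theorems stating that SGD locally follows the gradient of a modified loss. They show that a low value of a locally computed loss does not by itself account for generalization in SCO. They are worst-case results, and they concern objectives that see the data through the loss functions. Whether the same phenomenon occurs for standard network architectures remains open, as does the best dependence of the dimension on $q$.

\appendix
\section{Preliminaries}
\subsection{Additional notation}
We write $(r)_+=\max\{r,0\}$ and $D_\phi(w',w)=\phi(w')-\phi(w)-\ip{\nabla\phi(w),w'-w}$. Higher derivatives are measured in operator norm. Fix a random variable $\zeta$ with an even $C^\infty$ density that is supported in $[-\frac12,\frac12]$ and bounded by $2$. Subscripted versions of $\zeta$ are independent copies.

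Let $\chi(r)=\E\max\{1,r+\zeta\}$. This function is $C^\infty$, with $\chi(r)\ge\max\{1,r\}$, $0\le\chi'\le1$ and $0\le\chi''\le2$. It equals $1$ for $r\le\frac12$ and equals $r$ for $r\ge\frac32$. Define
\[
\kappa(w)=\chi(\|w\|),\qquad P(w)=w/\kappa(w).
\]
Put $r=\|w\|$. The Hessian of $\kappa$ has eigenvalues $\chi''(r)$ and $\chi'(r)/r$, which lie in $[0,2]$. The Jacobian of $P$ is symmetric with eigenvalues $1/\chi$ and $(\chi-r\chi')/\chi^2$, which lie in $[0,1]$. Hence $\kappa$ is convex and $1$-Lipschitz with a $2$-Lipschitz gradient, and $P$ is a $1$-Lipschitz map into $\B(0,1)$.

\subsection{Basic algorithmic results}
We use three known guarantees.

\begin{lemma}[\citealp{ny}]\label{lem:sgd}
Run $j$ steps of projected SGD on a closed convex set, with unbiased gradients of $F$ of norm at most $L$ and step size $r/(L\sqrt j)$. For every feasible $w^*$ with $\|w_1-w^*\|\le r$,
\[
\frac1j\sum_{i\le j}\E\ip{\nabla F(w_i),w_i-w^*}\le \frac{Lr}{\sqrt j}.
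\]
\end{lemma}

\begin{lemma}[\citealp{lan}]\label{lem:lan}
Let $F$ be convex and $1$-smooth, with a minimizer in $\B(0,1)$. Accelerated SGD with $j$ unbiased gradients of variance at most $\sigma^2$ has expected excess risk $O(1/j^2+\sigma/\sqrt j)$.
\end{lemma}

\begin{lemma}[\citealp{inside}, Theorem 1 and Algorithm 1]\label{lem:ball}
Let $F$ be convex and $1$-Lipschitz, with a minimizer in $\B(0,1)$, and let $\eps,\rho\in(0,1)$. Suppose an oracle, given $(\bar x,\lambda,\Delta)$, returns a $\Delta$-suboptimal minimizer of $F(x)+\frac\lambda2\|x-\bar x\|^2$ over $\B(\bar x,\rho)$. There is an algorithm that makes at most $J=O(\rho^{-2/3}\log^2(2/(\rho\eps)))$ calls, each with $\lambda=O(1/\rho)$ and $\Delta=\Omega(\rho\eps^2)$. From the answers alone, it produces at most $J+1$ points of norm at most $4$, one of which is $\eps$-suboptimal for $F$.
\end{lemma}

In their notation we take $x_0=0$, $R=1$ and $\Delta=\lambda\delta^2/2$, and we omit the final step that selects the best iterate. The norm bound comes from their stopping rule. The algorithm continues only while its iterate has norm at most $3$, and the next iterate is within $\rho$ of a convex combination of that iterate and a point of $\B(0,1)$.

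\subsection{Basic probability results}
\begin{lemma}\label{lem:rip}
Let $1\le m\le J$ and $d\ge100\,m\log(2J)$. There are $J$ vectors in $\R^d$ such that any $m$ or fewer of them form a matrix with all singular values in $[\frac12,1]$.
\end{lemma}
\begin{proof}
The singular values of a standard Gaussian $d\times m$ matrix all lie within $\sqrt m+t$ of $\sqrt d$, except with probability $2e^{-t^2/2}$ \citep[Theorem II.13]{ds}. Take $t=\sqrt d/6\ge\sqrt m$. Since $2J^me^{-d/72}<1$, there are $J$ vectors of which every $m$ have singular values in $[\frac23\sqrt d,\frac43\sqrt d]$. Multiply them by $3/(4\sqrt d)$. Smaller subsets inherit the bounds.
\end{proof}

\begin{lemma}[Classical two-point bound]\label{lem:two}
There is a loss on which every learning rule has expected excess risk $\Omega(1/\sqrt n)$ for some distribution that satisfies Assumption II and has a convex, $1$-smooth $F$.
\end{lemma}
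\begin{proof}
Let $d=1$, $\eps=1/(4\sqrt n)$ and $f(w;z)=zw/2+\eps(\sqrt{1+w^2}-1)$, where $z\in\{-1,1\}$ has mean $\pm\eps$. The minimizer is $\mp1/\sqrt3$, and every $w$ with $\pm w\ge0$ has excess risk at least $\eps/8$. The two laws of $S$ have KL divergence at most $1/6$, hence total variation distance at most $1/3$. Under one of them, the output lies in the wrong half-line with probability at least $1/3$.
\end{proof}

\section{Missing proofs from Section~\ref{sec:main}}\label{app:main}
\subsection{Lower bound construction}
Fix $h,n,k,\delta$ as in Theorem~\ref{thm:lift}. After adding a constant, we may assume $h(0)=2$. Set
\[
\tau=\frac\gamma6,\qquad \theta=\frac\tau{\sqrt T},\qquad m=\Big\lfloor\frac4{\theta^2}\Big\rfloor+1,\qquad \beta=\frac\delta{2n},\qquad p=\frac\beta m,\qquad N=\Big\lceil\frac{2^{k+1}Tm}{\delta p^n}\Big\rceil .
\]
Note that $T\le m\le N$.

\paragraph{Tree and directions.} Take the complete $N$-ary tree of depth $T$. Let $\cU$ be its set of non-root nodes, and let $u^-$ denote the parent of $u$. We have $N\le|\cU|\le N^{2T}$, $m=O(T/\gamma^2)$ and $\log N=O(k+n\log(2nT/(\gamma\delta)))$. By the assumption on $d$, Lemma~\ref{lem:rip} supplies vectors $(v_u)_{u\in\cU}$. Let $V$ be the matrix with these columns. Then
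\begin{equation}\label{eq:bessel}
\sum_{u\in I}\ip{v_u,x}^2\le\|x\|^2\qquad\text{whenever }|I|\le m .
\end{equation}
Define $I(x)=\{u:|\ip{v_u,x}|\ge\theta/2\}$. Since $m\theta^2/4>1$, it follows that
\begin{equation}\label{eq:few}
|I(x)|<m\qquad\text{whenever }\|x\|\le1 .
\end{equation}

\paragraph{Pointers and decoys.} The index $\pi$ assigns to each internal node $u$ one of its children, $\pi(u)$. The \emph{true path} starts at the root $u_0$ and continues by $u_t=\pi(u_{t-1})$. Let $V_\pi$ have columns $v_{u_1},\dots,v_{u_T}$, and put
\[
G_\pi(x)=h(V_\pi^\top x),\qquad A_\pi(w)=V_\pi^\top P(w).
\]
Both maps are $1$-Lipschitz.

Given $b\in\{0,1\}^{\cU}$, call $u\in\cU$ \emph{open} if $b_u=1$ or $u=\pi(u^-)$. Call a node \emph{alive} if every non-root node on the path from the root to it, itself included, is open. The true path is always alive. A \emph{decoy} is an alive node off the true path.

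\paragraph{Features.} Let $\psi_j(r)=\min\{1,(r/\tau-j)_+\}$. This ramp equals $0$ for $r\le j\tau$ and $1$ for $r\ge(j+1)\tau$. For $X\in\R^{\cU}$, we use the convention $X_{u_0}=1$. For an alive node $u$, let $M_u(X)$ be the maximum of $|X_{u'}|$ over its alive strict descendants $u'$, or $0$ if there are none. Define
\begin{align*}
e_u(X)&=\min\big\{\psi_4(|X_u|),\ 1-\psi_2(M_u(X))\big\},\\
g_u(X)&=\max\big\{\psi_1(|X_u|),\ \psi_1(M_u(X)),\ \mathbf 1\{u=\pi(u^-)\}\,e_{u^-}(X)\big\}\qquad(u\ne u_0).
\end{align*}
Informally, $e_u$ detects that $X$ has advanced to $u$ and no further. The gate $g_u$ is on if $X$ has advanced to $u$ or beyond. It is also on if $X$ has stopped at the parent of $u$ and the parent points to $u$.

For $t=1,\dots,T$, let
\begin{equation}\label{eq:Y}
Y_t(X)=\max_u\big(X_u-\theta(1-g_u(X))\big)_+-\max_u\big(-X_u-\theta(1-g_u(X))\big)_+ ,
\end{equation}
where both maxima range over the alive nodes of depth $t$. Finally, put $\xi_u=\theta\zeta_u/2$, so that $\|\xi\|_\infty\le\theta/4$, and define the $C^\infty$ map
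\[
\overline Y(x)=\E_\xi\big[Y(V^\top x+\xi)\big]\in\R^T .
\]
The maps $Y$ and $\overline Y$ depend on $(\pi,b)$.

\paragraph{Loss function and data distribution.} Let $b$ have independent Bernoulli$(p)$ entries. The instances are the pairs $(\pi,b)$, together with one extra instance $(\pi,\bot)$ for each $\pi$. Define
\[
\ell_{(\pi,b)}(x)=h(\overline Y(x)),\qquad
\ell_{(\pi,\bot)}=G_\pi-\frac{1-\beta}\beta\,\E_b\big[\ell_{(\pi,b)}-G_\pi\big].
\]
Under $\cD_\pi$, the instance is $(\pi,\bot)$ with probability $\beta$, and otherwise it is $(\pi,b)$ with a fresh $b$. The rare instance is chosen so that $\E_z[\ell_z]=G_\pi$ exactly. The loss and its mean are
\begin{equation}\label{eq:f}
f(w;z)=\frac{\kappa(w)\,\ell_z(P(w))-2}{20},\qquad F_\pi(w)=\frac{\kappa(w)\,G_\pi(P(w))-2}{20}.
\end{equation}

\subsection{Supporting technical results}
\begin{lemma}\label{lem:lip}
The map $\overline Y$ is $4$-Lipschitz. On $\B(0,1)$, its values and its $j$th derivatives are bounded in terms of $j,T,\gamma$ only.
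\end{lemma}
\begin{proof}
Each gate is $(1/\tau)$-Lipschitz with respect to $\|\cdot\|_\infty$, and $\theta/\tau=1/\sqrt T$. Therefore
\begin{equation}\label{eq:Ylip}
|Y_t(X)-Y_t(X')|\le2\max_{\mathrm{depth}(u)=t}|X_u-X'_u|+\frac2{\sqrt T}\|X-X'\|_\infty .
\end{equation}
Take $X=V^\top x+\xi$ and $X'=V^\top x'+\xi$. By \eqref{eq:bessel}, $\|X-X'\|_\infty\le\|x-x'\|$. Applying \eqref{eq:bessel} also to the $T$ nodes that attain the maxima in \eqref{eq:Ylip} gives $\|Y(X)-Y(X')\|\le4\|x-x'\|$. Averaging over $\xi$ proves the first claim.

Now fix $x\in\B(0,1)$. The values are bounded because $|Y_t(X)|\le\|X\|_\infty$. Let $I'$ consist of $I(x)$, the non-root ancestors of its nodes, the children to which its nodes point, and $u_1$. By \eqref{eq:few}, $|I'|\le m(T+1)$.

For $x'$ near $x$ and $X=V^\top x'+\xi$, every coordinate outside $I(x)$ has absolute value below $\theta\le\tau$. Such coordinates do not affect any gate. Moreover, an alive node outside $I'$ has gate $0$, so it contributes $0$ to \eqref{eq:Y}. Thus $Y(X)$ is unchanged when the coordinates outside $I'$ are set to zero.

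Near $x$, the map $\overline Y$ is therefore the convolution on $\R^{I'}$ of a map satisfying \eqref{eq:Ylip} with the density of $(\xi_u)_{u\in I'}$, composed with a linear map of norm at most $\sqrt{|I'|}$. Both $|I'|$ and $1/\theta$ are bounded in terms of $T$ and $\gamma$. This bounds the derivatives.
\end{proof}

Call $x$ \emph{clean} for $(\pi,b)$ if $I(x)$ contains no decoy. The clean points form an open set that contains $0$.

\begin{lemma}\label{lem:clean}
If $x$ is clean, then $\ell_{(\pi,b)}(x)=G_\pi(x)$. Each fixed $x\in\B(0,1)$ is clean with probability at least $1-\beta$ over $b$.
\end{lemma}
\begin{proof}
A node off the true path can be alive only if $b_u=1$ at the first node $u$ where its path leaves the true path. This has probability $p$. The second claim follows from \eqref{eq:few} and $mp=\beta$.

Let $x$ be clean. Write $y=V_\pi^\top x$ and $X=V^\top x+\xi$. Every decoy $u$ has $|X_u|\le\theta\le\tau$. Its alive descendants are decoys. If $u=\pi(u^-)$, its parent is a decoy as well. Hence $g_u(X)=0$, and $u$ contributes $0$ to both maxima in \eqref{eq:Y}. Consequently,
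\[
|Y_t(X)|\le|X_{u_t}|,\qquad\text{and}\qquad Y_t(X)=X_{u_t}\ \text{ if } g_{u_t}(X)=1 .
\]
Let $s=\prog_\gamma(y)$. Since $\gamma=6\tau$, we have $|X_{u_s}|\ge5\tau$, also when $s=0$. We consider three cases.
\begin{itemize}[leftmargin=6mm]
\item Let $1\le t\le s$. Then $u_s$ is $u_t$ or an alive descendant of it, so $g_{u_t}(X)=1$ for every $\xi$. Since $\xi$ is centered, $\overline Y_t(x)=y_t$.
\item Let $t=s+1\le T$. If $\max\{|X_{u_t}|,M_{u_t}(X)\}\ge2\tau$, then $g_{u_t}(X)=1$. Otherwise $M_{u_s}(X)\le2\tau$, because each alive strict descendant of $u_s$ is a decoy or lies in the subtree of $u_t$. Then $e_{u_s}(X)=1$, and again $g_{u_t}(X)=1$. Thus $\overline Y_t(x)=y_t$.
\item Let $t>s+1$. If $|y_t|\ge3\tau$, then $g_{u_t}(X)=1$ for every $\xi$, and $\overline Y_t(x)=y_t$. Otherwise $|\overline Y_t(x)|\le4\tau$. In both cases $|\overline Y_t(x)|\le\gamma$.
\end{itemize}
So $\prog_\gamma(\overline Y(x))=s$, and $\overline Y(x)$ agrees with $y$ in all coordinates $t\le s+1$. The chain property gives $h(\overline Y(x))=h(y)$.
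\end{proof}

The next lemma is the only property of variational learners that we need.

\begin{lemma}\label{lem:dom}
Fix a variational learner, a finite collection $\mathcal S$ of samples, and a Borel set $\Gamma\subseteq\R^d$. Suppose that each probe centered in $\Gamma$ has the same answer on all samples in $\mathcal S$. Then there is a measure $\nu$ on $\R^d$ of total mass at most $1$ such that, for every $S\in\mathcal S$ and every Borel set $B$,
\[
\Pr\big[\,\wh w\in B\text{ and all probes that score $\wh\omega$ are centered in }\Gamma\ \big|\ S\,\big]\le\nu(B).
\]
\end{lemma}
\begin{proof}
By induction on the probes, the scoring of a candidate proceeds identically on all samples in $\mathcal S$, up to and including the choice of its first center outside $\Gamma$. Let $\Omega_\Gamma$ be the set of candidates that never choose such a center. Then $\Omega_\Gamma$ and the restriction of $\Phi_S$ to it do not depend on $S\in\mathcal S$.

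For minimization, if $\wh\omega\in\Omega_\Gamma$, then $\wh\omega$ is the first minimizer $\omega_0$ of this common restriction. Take $\nu$ to be the point mass at $w(\omega_0)$, or zero if $\omega_0$ does not exist.

For sampling, $Z=\int_{\Omega_\Gamma}e^{-\Phi_S}d\mu$ does not depend on $S$ and is at most the normalizer of each $S\in\mathcal S$. Take $\nu$ to be the image under $w(\cdot)$ of $Z^{-1}\mathbf 1_{\Omega_\Gamma}e^{-\Phi_S}d\mu$, or zero if $Z=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lift}}
\paragraph{Proof of part (a).} Write $G=G_\pi$ and $F=F_\pi$. By Lemma~\ref{lem:lip}, $\ell_{(\pi,b)}$ is $4$-Lipschitz. At a fixed $x\in\B(0,1)$, the vector $\nabla\ell_{(\pi,b)}(x)-\nabla G(x)$ therefore has norm at most $5$. By Lemma~\ref{lem:clean}, it is nonzero with probability at most $\beta$. Hence $\|\nabla\ell_{(\pi,\bot)}(x)\|\le6$. Since $0$ is always clean, $\ell_z(0)=2$ for every $z$. So $f(0;z)=0$, and $|\ell_z|\le8$ on $\B(0,1)$.

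Differentiating \eqref{eq:f}, with $x=P(w)$, gives
\begin{equation}\label{eq:grad}
20\nabla f(w;z)=\nabla\ell_z(x)+\big(\ell_z(x)-\ip{\nabla\ell_z(x),x}\big)\nabla\kappa(w).
\end{equation}
The right side has norm at most $6+8+6=20$, so $f(\cdot\,;z)$ is $1$-Lipschitz.

The singular values of $V_\pi$ are at least $\frac12$. Thus there is $w^*$ with $V_\pi^\top w^*=y^*$ and $\|w^*\|\le\frac12$. It satisfies $\kappa(w^*)=1$, and so
\begin{equation}\label{eq:excess}
20\big(F(w)-F(w^*)\big)=h(A_\pi(w))-h(y^*)+(\kappa(w)-1)\,G(x).
\end{equation}
On $\B(0,1)$ we have $1\le G\le3$, so the last term is nonnegative. This shows that $w^*$ minimizes $F$. It also proves the inequality in (a).

Put $\lambda(x)=G(x)-\ip{\nabla G(x),x}$, which lies in $[0,4]$ on $\B(0,1)$. As in \eqref{eq:grad},
\[
20\nabla F(w)=\nabla G(x)+\lambda(x)\nabla\kappa(w).
\]
\emph{Convexity.} Let $x'=P(w')$. Substituting $w=\kappa(w)x$ and $w'=\kappa(w')x'$ gives the identity
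\[
20D_F(w',w)=\kappa(w')\,D_G(x',x)+\lambda(x)\,D_\kappa(w',w).
\]
If $h$ is convex, both terms are nonnegative, and $F$ is convex.

\emph{Smoothness.} If $h$ is $1$-smooth, so is $G$. Then $\nabla\lambda(x)=-\nabla^2G(x)x$ has norm at most $1$ on $\B(0,1)$. Hence $20\nabla F$ is Lipschitz with constant $1+1+4\cdot2\le20$.

\emph{Linearizability.} Convexity of $\kappa$ gives $\ip{\nabla\kappa(w),w-w^*}\ge\kappa(w)-1$. With $y=A_\pi(w)$, we obtain
\begin{align*}
20\ip{\nabla F(w),w-w^*}&\ge\ip{\nabla G(x),\kappa(w)x-w^*}+\lambda(x)(\kappa(w)-1)\\
&=\ip{\nabla h(y),y-y^*}+(\kappa(w)-1)\,G(x).
\end{align*}
Comparing with \eqref{eq:excess} shows that $\alpha$-linearizability passes to $F$ for $\alpha\ge1$.

\paragraph{Proof of part (b).} Except with probability $2\beta=\delta/n$, the instance has the form $(\pi,b)$ and $P(w)$ is clean. In that case $f(\cdot\,;z)=F$ near $w$, by Lemma~\ref{lem:clean}.

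Lemma~\ref{lem:lip} and the chain rule bound the derivatives of $\ell_{(\pi,b)}$ on $\B(0,1)$ in terms of $j,h,T,\gamma$. The same holds for $G$. At a fixed point of the ball, all derivatives of $\ell_{(\pi,b)}-G$ vanish except with probability $\beta$. This cancels the factor $1/\beta$ in $\ell_{(\pi,\bot)}$, whose derivatives are therefore bounded as well.

On $\B(0,2)$, the maps $\kappa$ and $P$ have dimension-free derivative bounds, since $\kappa\ge1$ is a fixed smooth function of $\|w\|^2$. This bounds the derivatives of $f$ there. For $\|w\|\ge\frac32$, the function $f+\frac1{10}$ is positively homogeneous of degree one. Its derivatives of order $j\ge1$ therefore do not grow along rays.

\paragraph{Proof of part (c).} The instance $(\pi,\bot)$ appears in $S$ with probability at most $n\beta=\delta/2$. Condition on its absence. The pointers are then independent and uniform, and $z_i=(\pi,b^i)$, where the $b^i$ are independent of each other and of $\pi$. Let $O$ record which nodes are open in each of the $n$ samples. The $n$ loss functions are determined by $(\pi,O)$. Consider one learner. If it is drawn at random, condition on that draw.

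\emph{Step 1: a pointer is uniform among many children.} For an internal node $u$, let $K_u$ be the set of its children that are open in all $n$ samples. Let the \emph{block} of $u$ consist of $\pi(u)$ and the entries of $O$ at the children of $u$. Different blocks are independent. Given $\pi(u)=c$, a pattern $(o^i_{c'})$ of these entries has probability
\[
\mathbf 1\{c\in K_u\}\;p^{-n}\prod_{i,c'}p^{o^i_{c'}}(1-p)^{1-o^i_{c'}} .
\]
This is the same for all $c\in K_u$. Let $\mathcal G_u$ be the $\sigma$-field generated by $O$ and all pointers other than $\pi(u)$. It follows that, given $\mathcal G_u$, the pointer $\pi(u)$ is uniform on $K_u$. Moreover, $|K_u|-1$ is Binomial$(N-1,p^n)$, so
\begin{equation}\label{eq:K}
\E\frac1{|K_u|}=\frac{1-(1-p^n)^N}{Np^n}\le\frac1{Np^n}.
\end{equation}

\emph{Step 2: a probe depends on at most one pointer of the true path.} For an internal node $u$ that is alive in all samples, define
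\[
Q_u=\big\{X\in\R^{\cU}:\ |X_u|>4\tau,\text{ and }|X_{u'}|<3\tau\text{ for each strict descendant $u'$ alive in all samples}\big\}.
\]
This open set is determined by $O$. If $X\notin Q_u$, then $e_u(X)=0$ in every sample. Once $O$ is fixed, $\pi(u)$ enters \eqref{eq:Y} only through terms multiplied by $e_u(X)$. So outside $Q_u$, none of the $n$ maps $Y$ depends on the choice of $\pi(u)\in K_u$.

Say that a probe centered at $w$ \emph{touches} $u$ if $Q_u$ meets the cube
\[
\big\{X:\|X-V^\top P(w)\|_\infty\le\tau/2\big\}.
\]
The probe has radius $\gamma/24=\tau/4$. Since $P$ is $1$-Lipschitz, $\|v_{u'}\|\le1$ for all $u'$, and $\|\xi\|_\infty\le\tau/4$, its answer depends only on the values of the maps $Y$ on this cube. Thus a probe that does not touch $u$ has the same answer for all choices of $\pi(u)\in K_u$.

Now let $0\le s<t<T$, $X\in Q_{u_s}$ and $X'\in Q_{u_t}$. The node $u_t$ is a strict descendant of $u_s$ and is alive in all samples. Hence $|X_{u_t}|<3\tau$ and $|X'_{u_t}|>4\tau$, which gives $\|X-X'\|_\infty>\tau$. A probe therefore touches at most one of $u_0,\dots,u_{T-1}$.

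\emph{Step 3: the learner cannot find a link without touching it.} For $1\le t\le T$, let $E_t$ be the event that $|\ip{v_{u_t},P(\wh w)}|>\gamma$ but none of the probes that score $\wh\omega$ touches $u_{t-1}$.

Fix a node $u$ of depth $t-1$. The event $\{u_{t-1}=u\}$ belongs to $\mathcal G_u$. Condition on a value of $\mathcal G_u$ for which it holds. Apply Lemma~\ref{lem:dom} to the $|K_u|$ tuples of losses obtained by setting $\pi(u)=c\in K_u$, with $\Gamma$ the set of centers that do not touch $u$. Step~2 verifies its hypothesis. By Step~1,
\[
\Pr[E_t\mid\mathcal G_u]\le\frac1{|K_u|}\sum_{c\in K_u}\nu\big\{w:|\ip{v_c,P(w)}|>\gamma\big\}\le\frac1{|K_u|}\int|I(P(w))|\,d\nu(w)\le\frac m{|K_u|},
\]
where we used $\gamma\ge\theta/2$ and \eqref{eq:few}. The event $\{u_{t-1}=u\}$ depends only on the blocks of strict ancestors of $u$, so it is independent of $|K_u|$. Summing over $u$ and using \eqref{eq:K} gives
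\[
\Pr[E_t]\le\frac m{Np^n}\le\frac\delta{2^{k+1}T}.
\]

By a union bound, with probability at least $1-\delta/2$ no event $E_t$ occurs for any of the $2^k$ learners. In that case, whenever coordinate $t$ of $A_\pi(\wh w)$ exceeds $\gamma$ in absolute value, some probe that scores $\wh\omega$ touches $u_{t-1}$. There are at most $q$ such probes, and each accounts for at most one $t$. Adding the probability $\delta/2$ excluded at the start completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
Set
\begin{equation}\label{eq:par}
T=2q,\qquad a=\frac1{4\sqrt T},\qquad \gamma=\frac a{16T},\qquad y^*=(a,\dots,a).
\end{equation}
Then $\|y^*\|=\frac14$, $\rho_q\le\gamma/24$ and $T^2\gamma^{-2}=O(q^5)$. We use a smoothed form of Nemirovski's function,
\[
h_1(y)=\E\max\Big\{0,\ \max_{t\le T}\big(a-y_t-2\gamma\zeta_t-4\gamma t\big)\Big\}.
\]
It is convex, $1$-Lipschitz, $C^\infty$ and nonnegative, and it vanishes at $y^*$.

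Let $s=\prog_\gamma(y)<T$. For all $t>s$ we have $|y_t+2\gamma\zeta_t|\le2\gamma$. Hence the term with index $s+1$ is at least as large as every later term. This remains true after the coordinates beyond $s+1$ are set to zero. So $h_1$ is a $\gamma$-chain. Also, $h_1(y)\ge a-y_t-4\gamma T=\frac34a-y_t$ for every $t$. Therefore
\begin{equation}\label{eq:gap}
h_1(y)\ge a/4\qquad\text{whenever }\min_ty_t\le a/2 .
\end{equation}

Apply Theorem~\ref{thm:lift} to $h_1$. Parts (a) and (b) give Assumptions I and II and the derivative bounds. By averaging, there is a fixed $\pi$ for which the event in part (c) has probability at least $1-\delta$. On that event, for each output, at least $T-q=q$ coordinates of $A_\pi(\wh w)$ have absolute value at most $\gamma\le a/16$. By part (a) and \eqref{eq:gap},
\[
F(\wh w)-F^*\ge\frac a{80}=\frac1{320\sqrt{2q}}\ge\frac1{500\sqrt q}.\tag*{$\square$}
\]

\subsection{Proofs of Corollaries~\ref{cor:rate} and~\ref{cor:sgd}}
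\begin{proof}[Proof of Corollary~\ref{cor:rate}]
A $(q,\rho)$-learner with $\rho\le\rho_q$ is also a $(q,\rho_q)$-learner. Theorem~\ref{thm:main} with $k=0$ and $\delta=\frac12$ gives
\begin{equation}\label{eq:Rlow}
\cR(n,q,\rho)\ge\frac1{1000\sqrt q}\qquad\text{for all $n$ and all }\rho\le\rho_q .
\end{equation}
Lemma~\ref{lem:two} gives the lower bound $\Omega(1/\sqrt n)$. The upper bound is \eqref{eq:sgd} with $j=\min\{q,n\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sgd}]
The instance space is finite, so $\wsgd_n$ takes finitely many values over all possible samples. Let $w$ be the first minimizer of $\Phi_S$ on this fixed finite set. This defines a $(q,\rho_q)$-learner, and $\Phi_S(w)\le\Phi_S(\wsgd_n)$. Choose $\pi$ for this learner as in the proof of Theorem~\ref{thm:main}. With probability at least $1-\delta$, we have $F(w)-F^*\ge1/(500\sqrt q)$, and at least $q$ coordinates of $A_\pi(w)$ are at most $a/16$.

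Let $w'_1,\dots,w'_n$ be the iterates of gradient descent on $F$ from $0$ with step size $1/\sqrt n$, and let $\bar w$ be their average. These points are deterministic. By Lemma~\ref{lem:sgd} and convexity,
\[
F(\bar w)-F^*\le\frac1{\sqrt n}\le\frac1{1000\sqrt q}.
\]
By Theorem~\ref{thm:lift}(b), with probability at least $1-2\delta$, each $f(\cdot\,;z_i)$ coincides with $F$ near both $w'_i$ and $\bar w$. Then $\wsgd_n=\bar w$ and $F_S(\bar w)=F(\bar w)$. The claim about $F(w)$ follows.

Finally, $F(\bar w)-F^*<a/80$. By Theorem~\ref{thm:lift}(a) and \eqref{eq:gap}, all coordinates of $A_\pi(\bar w)$ exceed $a/2$. Since $A_\pi$ is $1$-Lipschitz,
\[
\|w-\bar w\|\ge\sqrt q\cdot\frac{7a}{16}=\frac7{64\sqrt2}>\frac1{15}.\qedhere
\]
\end{proof}

\section{Missing proofs from Section~\ref{sec:radius}}\label{app:radius}
\begin{proof}[Proof of Theorem~\ref{thm:radius}]
Suppose $\cR(n,q,\rho)\le\eps$. By \eqref{eq:Rlow}, either $q\ge(1000\eps)^{-2}$ or $\rho>\rho_q$. The latter means $q>(5000\rho)^{-2/3}$. This proves the lower bound.

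SGD gives $q^*\le\lceil\eps^{-2}\rceil$, which proves the upper bound when $\rho\le\eps^3$. For $\rho>\eps^3$, we use Lemma~\ref{lem:ball}, in which now $J=O(\rho^{-2/3}\log^2(2/\eps))$.

To answer a call $(\bar x,\lambda,\Delta)$, make one probe at $\bar x$. Then run projected SGD on the regularized loss in $\B(\bar x,\rho)$ with $n'$ fresh samples, and return the average iterate. The stochastic gradients have norm at most $1+\lambda\rho=O(1)$. By Lemma~\ref{lem:sgd}, the expected error given the past is $O(\rho/\sqrt{n'})$. Since $\Delta=\Omega(\rho\eps^2)$, Markov's inequality shows that $n'=O(J^2/\eps^6)$ samples make the call fail with probability at most $\eps/J$.

Stop after at most $J$ calls. Keep the origin and those output points that have norm at most $4$. Probe each kept point, and return the one with the smallest average loss on $O(\eps^{-2}\log(2J))$ fresh samples. These losses lie in $[-4,4]$, so by Hoeffding's inequality the selection costs at most $\eps$ in expectation.

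With probability at least $1-\eps$, every call succeeds and some kept point is $\eps$-suboptimal. Otherwise, the origin has excess risk at most $1$. The expected excess risk is thus at most $3\eps$. The algorithm makes $O(J)$ probes and uses $\mathrm{poly}(1/\eps)$ samples. Replacing $\eps$ by $\eps/3$ finishes the proof.
\end{proof}

\section{Missing proofs from Section~\ref{sec:other}}\label{app:other}
We keep the parameters in \eqref{eq:par} and apply Theorem~\ref{thm:lift} with $k=0$ and $\delta=\frac12$. For each lower bound, it suffices to give a $\gamma$-chain in the class and to bound $h(y)-h(y^*)$ from below when at least $T/2$ coordinates of $y$ have absolute value at most $\gamma$.

\begin{proof}[Proof of Theorem~\ref{thm:other}(a)]
Choose a $C^\infty$ function $\phi$ that vanishes on $(-\infty,2\gamma]$, such that $\phi''$ takes values in $[0,1]$, is supported in $[2\gamma,6\gamma]$, and equals $1$ on $[3\gamma,5\gamma]$. Then $\phi\ge0$, $0\le\phi'\le4\gamma$, and $\phi(r)\ge2\gamma(r-5\gamma)$ for all $r$. With the convention $y_0=a$, let
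\[
h_2(y)=\frac14\sum_{t=1}^T\phi(y_{t-1}-y_t).
\]
The difference operator has norm at most $2$. So $h_2$ is convex and $1$-smooth, and its Lipschitz constant is at most $2\gamma\sqrt T\le1$. Its minimum value $0$ is attained at $y^*$. If $s=\prog_\gamma(y)$, the terms with $t\ge s+2$ vanish both before and after the coordinates beyond $s+1$ are set to zero. Hence $h_2$ is a $\gamma$-chain.

If $y_t\le\gamma$ for some $t$, the first $t$ terms give
\[
h_2(y)\ge\frac\gamma2(a-y_t-5\gamma T)\ge\frac{\gamma a}4=\Omega(1/q^2).
\]
Together with Lemma~\ref{lem:two}, this proves the lower bound. For the upper bound, apply Lemma~\ref{lem:lan} with $q$ disjoint mini-batches of size $\lfloor n/q\rfloor$. Each step takes one probe, and $\sigma^2\le2q/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:other}(b)]
Choose a nonincreasing $C^\infty$ function $\varphi$ that equals $1$ on $(-\infty,a/8]$ and $0$ on $[a/2,\infty)$, with $|\varphi'|\le4/a$. Let
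\[
\Lambda=\min\Big\{\frac{(\alpha-1)a}4,\frac1{16}\Big\},\qquad H(y)=\frac\Lambda T\sum_{t=1}^T\varphi(y_t),\qquad h_3=\frac{h_1+H}2 .
\]
The function $H$ is Lipschitz with constant $16\Lambda\le1$. It is nonnegative, vanishes at $y^*$, and is unchanged when a coordinate in $[-\gamma,\gamma]$ is set to zero. Hence $h_3$ is a $\gamma$-chain with minimum value $0$.

We have $\ip{\nabla H(y),y-y^*}\ge0$, because $\varphi'(r)(r-a)\ge0$ for all $r$. Also $H\le(\alpha-1)h_1$: indeed $H\le\Lambda$, and $H(y)>0$ implies $h_1(y)\ge a/4$ by \eqref{eq:gap}. Using convexity of $h_1$,
\[
h_3(y)\le\frac\alpha2h_1(y)\le\frac\alpha2\ip{\nabla h_1(y),y-y^*}\le\alpha\ip{\nabla h_3(y),y-y^*}.
\]
So $h_3$ is $\alpha$-linearizable. If at least $T/2$ coordinates of $y$ have absolute value at most $\gamma$, then
\[
h_3(y)\ge\frac12\Big(\frac a4+\frac\Lambda2\Big)\ge\frac1{64}\min\Big\{\frac\alpha{\sqrt T},1\Big\}.
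\]
This proves the lower bound.

For the upper bound, run $q$ steps of SGD and return a uniformly random iterate. By Lemma~\ref{lem:sgd} and linearizability, its expected excess risk is at most $\alpha/\sqrt q$. Returning the origin gives excess risk at most $1$.
\end{proof}

\end{document}
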